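\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\nei}{\mathsf{nei}}
\newcommand{\adj}{\mathsf{adj}}

\title{Multi-edge updates of decomposable graphs\\ using a doubled vertex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samplers for decomposable graphical models need to know when two complete vertex
sets can be connected or disconnected without losing decomposability.
\citet{elmasri} states necessary and sufficient conditions in terms of the
neighboring and leaf cliques of a junction tree. Both of these theorems are false
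as printed, already on four vertices. We correct them in two ways, with no added
hypothesis. First, we prove that an update preserves decomposability exactly when
it can be carried out, one vertex at a time, by neighbor or leaf moves along a
path of a junction tree. The proof doubles one vertex, which places the old and
the new graph on a single tree and settles connection and disconnection together.
Second, we give exact conditions on a path of maximal cliques, which can be checked
in any one reduced junction tree.
\end{abstract}

\section{Introduction}

When the conditional independence graph of a random vector is decomposable, its
density factorizes over cliques and separators \citep{lauritzen}. Markov chain
methods for structure learning exploit this by changing the graph locally, so they
depend on a description of the changes that keep it decomposable. We consider two
such changes for disjoint complete sets $V$ and $U$: adding all edges between
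them, and deleting all edges between them.

For a single edge, deletion was characterized by \citet{fl} and insertion by
\citet{gg}. Other forms of these tests appear in \citet{dgj}, \citet{ibarra} and
\citet{thomas}. \citet{bhv} determine which further edges at a vertex must
accompany a given new edge. For sets $V$ and $U$, \citet{gt} give sufficient
conditions. The closest work is \citet[Thms.~4.2 and~4.3]{elmasri}, which contains
the only necessary and sufficient conditions for this problem that we know to have
been stated. The moves used below are due to that paper, as is the idea of
processing $U$ block by block along a path.

Those two theorems cannot be proved as printed. The connect condition is not
necessary, and the disconnect condition is neither necessary nor sufficient
(Examples~\ref{ex:diamond}--\ref{ex:path}). What we prove are corrected
equivalences under the same hypotheses. The sets $V$ and $U$ have any size, the
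graph may be disconnected, and in the connect case some edges between $V$ and $U$
may already be present.

The first contribution is a short proof of the corrected statements
(Theorems~\ref{thm:connect} and~\ref{thm:disconnect}, Sec.~\ref{sec:updates}). It
rests on two lemmas (Sec.~\ref{sec:double}), each proved by finding a triangle in a
chordless cycle. The original argument rewrites perfect orderings, inserts
auxiliary cliques, builds cycles according to the length of a path, and treats the
two updates separately. Here the required tree is read off a graph with one extra
vertex, and disconnection is connection run backwards.

The corrected statements allow non-maximal cliques, and
Example~\ref{ex:sun} shows that a condition on leaves has to. The second
contribution (Theorems~\ref{thm:maxconnect} and~\ref{thm:maxdisconnect},
Sec.~\ref{sec:maximal}) is independent of the first. It gives the exact conditions
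when only maximal cliques are used.

\section{Holes and junction trees}\label{sec:prelim}

Graphs are finite and simple, with vertex set $\cV$, and $\nei(v)$ is the set of
neighbors of $v$ in $G$. A \emph{hole} is a chordless cycle with at least four
vertices. A hole contains no triangle, so it meets a complete set in at most two
vertices.

A \emph{junction tree} $T$ is a finite tree whose nodes, called \emph{cliques},
carry subsets of $\cV$, such that the cliques containing any given vertex $v$ form
a non-empty subtree $T_v$. Cliques may be empty or repeated. The \emph{junction
property} follows: every clique on the path $A\sim B$ contains $A\cap B$. We call
$T$ a junction tree \emph{of} $G$ if two vertices are adjacent in $G$ exactly when
they share a clique. It is \emph{reduced} if its cliques are the maximal cliques of
$G$, each occurring once.

The proofs use one external result \citep{buneman,gavril}: \emph{a graph has no
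hole if and only if it has a junction tree, if and only if it has a reduced
junction tree.} Such a graph is called \emph{decomposable}.

A tree edge $(C,C')$ divides a junction tree of $G$ into two \emph{sides}, with
the following separation property.
\begin{itemize}
\item[(S)] A vertex that occurs on both sides lies in $C\cap C'$. A path of $G$
from a vertex occurring on one side to a vertex occurring on the other meets
$C\cap C'$.
\end{itemize}
The first claim is the junction property. For the second, each vertex of a path
avoiding $C\cap C'$ occurs on one side only, and consecutive vertices share a
clique, so all of them occur on the same side.

\section{Two decomposable graphs from one tree}\label{sec:double}

In this section $G$ is decomposable and $U$ is a complete set. For a set $A$
disjoint from $U$, let $G^{A}$ be the graph obtained by joining every vertex of $A$
to every vertex of $U$.

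We begin with one vertex $v$, and keep its old and new versions in the same graph.
Representing two graphs on one tree by making their union decomposable is the idea
behind the simultaneous chordal graphs of \citet{jl}. In our case one extra edge
is enough.

\begin{lemma}\label{lem:double}
Let $v\notin U$, and suppose that $G^{\{v\}}$ is decomposable. Then some junction
tree of $G$ has a path $(C_0,\ldots,C_K)$, $K\ge0$, on which $C_0$ alone contains
$v$, such that the sets $C_k\setminus C_{k-1}$, $1\le k\le K$, are non-empty and
partition $U\setminus\nei(v)$.
\end{lemma}

\begin{proof}
Form $\widehat G$ from $G$ by adding a vertex $w$ with neighborhood
$\{v\}\cup\nei(v)\cup U$. Deleting $w$ leaves $G$, and deleting $v$ leaves a copy
of $G^{\{v\}}$. A hole of $\widehat G$ would therefore contain both $v$ and $w$. It
would also contain a neighbor $x\ne w$ of $v$, and $v,w,x$ form a triangle. Hence
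$\widehat G$ is decomposable.

In a reduced junction tree of $\widehat G$, take a shortest path
$(C_0,\ldots,C_K)$ from a clique containing $\{v,w\}$ to a clique containing
$U\cup\{w\}$. All its cliques contain $w$, so by minimality only $C_0$ contains
$v$. Each $C_k\setminus C_{k-1}$ is non-empty because $C_k$ is maximal. A vertex of
this set is adjacent to $w$, and by (S) for $(C_{k-1},C_k)$ it shares no clique
with $v$. It thus lies in $U\setminus\nei(v)$. Conversely, a vertex of
$U\setminus\nei(v)$ lies in $C_K$ but not in $C_0$, so by the junction property it
belongs to exactly one $C_k\setminus C_{k-1}$. Erasing $w$ from all cliques leaves
these differences unchanged and gives a junction tree of $G$.
\end{proof}

The next lemma reduces a complete set $V$ to single vertices. It is a vertex-wise
analogue of the edge-by-edge interpolation between nested decomposable graphs
\citep{rtl,fl}.

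\begin{lemma}\label{lem:order}
Let $V$ be a non-empty complete set disjoint from $U$. If $G^{V}$ is decomposable,
then so is $G^{V\setminus\{v\}}$ for some $v\in V$.
\end{lemma}

\begin{proof}
If $V\cup U$ is complete in $G$, any $v$ will do. Otherwise, follow the path in a
reduced junction tree of $G$ from a clique containing $V$ to a clique containing
$U$. Some step $(C,C')$ has $V\subseteq C$ and $V\not\subseteq C'$. Choose
$v\in V\setminus C'$. By (S), $v$ occurs only on the side of $C$.

Suppose that $G^{V\setminus\{v\}}$ has a hole. It is not a hole of $G$, so it uses
a new edge $(v',u)$ with $v'\in V\setminus\{v\}$ and $u\in U$. It uses no other new
edge, since $(V\setminus\{v\})\cup U$ is now complete. It is not a hole of $G^V$,
so it contains $v$. As $v$ and $v'$ are adjacent, the hole reads
$(v',v,x_1,\ldots,x_r)$, where $(v,x_1,\ldots,x_r)$ is a path of $G$ and $x_r=u$.
Now $x_1$ occurs on the side of $C$, because it shares a clique with $v$, and $u$
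occurs on the side of $C'$. By (S) some $x_i$ lies in $C$. Then $v',v,x_i$ form a
triangle, a contradiction.
\end{proof}

\section{Connect and disconnect updates}\label{sec:updates}

Following \citet{elmasri}, let $\cN_v(T)$ be the set of cliques outside $T_v$ that
are adjacent to $T_v$, and let $\cL_v(T)$ be the set of cliques of degree one in
$T_v$. A clique $C$ of either set has a unique neighbor $C_{\adj}$ in $T_v$. There
are two moves: \emph{adding} $v$ to a clique of $\cN_v(T)$, and \emph{removing} $v$
from a clique of $\cL_v(T)$. They attach a leaf to $T_v$ or detach one, so they
produce junction trees and are inverse to each other. By (S), the graph edges that
a move changes are exactly the edges $(v,u)$ with $u\in C\setminus C_{\adj}$.

For a complete set $A$, the sets $\cN_A$ and $\cL_A$ are defined in the same way
from the subtree of cliques containing $A$. The printed theorems assert that
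connecting ($\cP=\cN$) or disconnecting ($\cP=\cL$) the sets $V$ and $U$ preserves
decomposability if and only if
\begin{equation}\label{eq:printed}
U^{(k)}\subseteq C_k\ \ (k\ge1),\qquad C_1\in\cP_V(J),\qquad
C_k\in\cP_{U^{(k-1)}}(J)\ \ (k\ge2)
\end{equation}
for some ordered partition $(U^{(1)},\ldots,U^{(K)})$ of $U$ and some path
$(C_1,\ldots,C_K)$ in a reduced junction tree $J$ of $G$. In each example below,
the only reduced junction tree is the path through the maximal cliques in the order
listed.

\begin{example}[The disconnect condition is not sufficient]\label{ex:diamond}
Let the maximal cliques be $\{v,u,a\}$ and $\{v,u,b\}$, with $V=\{v\}$ and
$U=\{u\}$. Both cliques lie in $\cL_v(J)$, so \eqref{eq:printed} holds with $K=1$.
Deleting $(v,u)$ leaves the hole $(v,a,u,b)$. Thus containment of a block in a leaf
clique is too weak a requirement.
\end{example}

\begin{example}[The disconnect condition is not necessary]\label{ex:sun}
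Let the maximal cliques be $\{v,a,x\}$, $\{v,a,b,u\}$ and $\{v,b,y\}$, with
$V=\{v\}$ and $U=\{u\}$. No clique of $\cL_v(J)$ contains $u$, so
\eqref{eq:printed} fails. Yet the graph without $(v,u)$ has a junction tree: the
star with center $\{v,a,b\}$ and leaves $\{v,a,x\}$, $\{a,b,u\}$, $\{v,b,y\}$.
Adding $v$ to $\{a,b,u\}$ gives a junction tree of $G$ in which $u$ does lie in a
leaf, but its center is not maximal.
\end{example}

\begin{example}[The connect condition is not necessary]\label{ex:path}
Let the maximal cliques be $\{a,b\}$, $\{b,c\}$ and $\{c,d\}$. Connecting $\{a\}$
to $\{c,d\}$ gives the decomposable graph with maximal cliques $\{a,b,c\}$ and
$\{a,c,d\}$. For $V=\{a\}$ and $U=\{c,d\}$, condition \eqref{eq:printed} forces
$U^{(1)}=\{c\}$ and $C_2=\{c,d\}$, which is not in $\cN_c(J)$. For $V=\{c,d\}$ and
$U=\{a\}$ there is only one block, and no junction tree, reduced or not, has $V$
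and $U$ in adjacent cliques. Such cliques would be $\{c,d\}$ and a subset of
$\{a,b\}$, and their empty intersection would contradict (S). Thus $V$ cannot
always be moved as a whole.
\end{example}

The examples indicate the repair. Each block should be exactly the set that a move
affects, non-maximal cliques should be allowed, and the recursion should follow one
vertex of $V$ through the updated trees. Let $(C_1,\ldots,C_K)$ be a path in a
junction tree $T^{(0)}$ of a graph $H$, and replace \eqref{eq:printed} by
\begin{equation}\label{eq:correct}
C_k\in\cP_v(T^{(k-1)}),\qquad U^{(k)}=C_k\setminus (C_k)_{\adj},
\qquad k=1,\ldots,K,
\end{equation}
where $T^{(k)}$ results from $T^{(k-1)}$ by the move of $v$ at $C_k$. We say that
$v$ \emph{connects to $U$ along a path} in $H$ if some such tree and path satisfy
\eqref{eq:correct} with $\cP=\cN$, and the $U^{(k)}$ partition the vertices of $U$
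not yet adjacent to $v$. If there are no such vertices, $K=0$. We say that $v$
\emph{disconnects from $U$ along a path} if \eqref{eq:correct} can be satisfied
with $\cP=\cL$ and the $U^{(k)}$ partitioning $U$.

From now on $G$ is decomposable, and $V$ and $U$ are disjoint non-empty complete
sets, with $|V|=m$. The proofs are in the Supplementary Material.

\begin{theorem}\label{thm:connect}
Let $G'$ arise from $G$ by adding all missing edges between $V$ and $U$. Then $G'$
is decomposable if and only if $V$ has an ordering $(v_1,\ldots,v_m)$ such that
each $v_i$ connects to $U$ along a path, in the graph where $v_1,\ldots,v_{i-1}$
have already been connected to $U$.
\end{theorem}

\begin{theorem}\label{thm:disconnect}
Let $V\cup U$ be complete, and let $G'$ arise from $G$ by deleting all edges
between $V$ and $U$. Then $G'$ is decomposable if and only if $V$ has an ordering
$(v_1,\ldots,v_m)$ such that each $v_i$ disconnects from $U$ along a path, in the
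graph where $v_1,\ldots,v_{i-1}$ have already been disconnected from $U$.
\end{theorem}

For $V=\{v\}$, the case used by the samplers of \citet{elmasri}, each theorem
involves one tree, one path and one ordered partition. This is a precise form of
the peeling process described informally after the printed theorems.

\section{Conditions on maximal cliques}\label{sec:maximal}

We now fix an arbitrary reduced junction tree $J$ of $G$ and leave it unchanged.
Write $W=V\cup U$.

\begin{theorem}\label{thm:maxconnect}
Let $G'$ be as in Theorem~\ref{thm:connect}, and let $(C_0,\ldots,C_K)$ be any path
in $J$ with $V\subseteq C_0$ and $U\subseteq C_K$. Let $V^{(i)}$ consist of the
vertices of $V$ whose last clique on the path is $C_i$, and $U^{(j)}$ of the
vertices of $U$ whose first clique on it is $C_j$. Then $G'$ is decomposable if and
only if, for all $i<j$ with $V^{(i)}$ and $U^{(j)}$ non-empty,
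\begin{equation}\label{eq:sep}
C_{k-1}\cap C_k\subseteq W\cup(C_i\cap C_j)
\quad\text{for some $k$ with } i<k\le j.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:maxdisconnect}
Let $W$ be complete and $G'$ be as in Theorem~\ref{thm:disconnect}. Let $S$ be the
set of vertices outside $W$ that have a neighbor in $V$ and a neighbor in $U$. The
following are equivalent.
\begin{itemize}
\item[(i)] $G'$ is decomposable.
\item[(ii)] $S$ is complete.
\item[(iii)] The cliques of $J$ that meet both $V$ and $U$ form a path
$(C_1,\ldots,C_K)$ with $W\subseteq C_1$ and $C_k\setminus C_{k+1}\subseteq W$ for
all $k<K$.
\end{itemize}
\end{theorem}

Condition \eqref{eq:sep} is automatic for $K=1$, which recovers
\citet[Prop.~1]{gt}. For a single edge it is the path test of \citet{ibarra}; see
also \citet[Procedure~21]{thomas}. For a single edge, (iii) forces $K=1$, which is
the criterion of \citet{fl}. Our proofs of these two theorems extend the
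single-edge arguments in \citet[Thms.~5 and~8]{thomas}. The step from (i) to (ii)
is the argument of \citet{dirac} that minimal separators are complete.

\section{Discussion}

The counterexamples concern the printed characterizations. They do not affect the
add and remove moves, which always preserve decomposability.
Theorems~\ref{thm:connect} and~\ref{thm:disconnect} supply the converse: these
moves realize every valid update between two complete sets. The junction tree must
be chosen for the update, and may be chosen anew for each vertex of $V$. We make no
claim about the stationary distribution or the mixing of any sampler.

The trees needed are small. Let $p=|\cV|$, and root the tree of $\widehat G$ in
Lemma~\ref{lem:double} at $C_0$. Every other clique contains a vertex missing from
its parent. By the junction property these vertices are distinct, and none is $v$
or $w$. The tree therefore has at most $p$ cliques, which is the skeleton size that
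\citet{elmasri} recommends.

\appendix
\section*{Supplementary material}

\section{Proofs of Theorems~\ref{thm:connect} and~\ref{thm:disconnect}}

\subsection{Theorem~\ref{thm:connect}}
\begin{itemize}
\item If the ordering exists, the tree $T^{(K)}$ obtained for $v_m$ is a junction
tree of $G'$, so $G'$ is decomposable.

\item Suppose that $G'=G^V$ is decomposable. Repeated use of Lemma~\ref{lem:order}
selects $v_m,\ldots,v_1$ so that every $G_i=G^{\{v_1,\ldots,v_i\}}$ is
decomposable, with $G_0=G$. Apply Lemma~\ref{lem:double} to $G_{i-1}$ and $v_i$,
and add $v_i$ to $C_1,\ldots,C_K$ in turn. At step $k$, the clique $C_k$ lacks
$v_i$ and its neighbor $C_{k-1}\cup\{v_i\}$ contains it. So \eqref{eq:correct}
holds with $U^{(k)}=C_k\setminus C_{k-1}$, and these sets form the required
partition. \qed
\end{itemize}

\subsection{Theorem~\ref{thm:disconnect}}
\begin{itemize}
\item If the ordering exists, the last tree is again a junction tree of $G'$.

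\item Suppose that $G'$ is decomposable. In $G'$ the sets $V$ and $U$ are complete
with no edge between them, and connecting them gives the decomposable graph $G$.
Apply Theorem~\ref{thm:connect} to $G'$, then reverse the ordering of $V$, each path
and each partition. Every addition is undone by a removal with the same block
$C\setminus C_{\adj}$, so \eqref{eq:correct} holds with $\cP=\cL$. \qed
\end{itemize}

\section{Proofs of Theorems~\ref{thm:maxconnect} and~\ref{thm:maxdisconnect}}

\subsection{Theorem~\ref{thm:maxconnect}}
Let $v\in V^{(i)}$ and $u\in U^{(j)}$. If $j\le i$, both lie in $C_j$ and are
adjacent in $G$. If $i<j$, then by (S) $v$ occurs only on the $C_i$ side of
$(C_i,C_{i+1})$, and $u$ only on the $C_j$ side of $(C_{j-1},C_j)$. In that case
they are non-adjacent in $G$, and their common neighbors are exactly the vertices
of $C_i\cap C_j$.
\begin{itemize}
\item Suppose that the condition holds and $G'$ has a hole. The hole uses a new
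edge $(v,u)$, with $v\in V^{(i)}$, $u\in U^{(j)}$ and $i<j$. It contains no other
vertex of $W$, which is complete in $G'$, so the rest of it is a path of $G$ from
$v$ to $u$. Take $k$ from \eqref{eq:sep}. By (S) this path has a vertex
$x\in C_{k-1}\cap C_k$. Since $v\notin C_k$ and $u\notin C_{k-1}$, we have
$x\ne v,u$, and so $x\notin W$. Hence $x\in C_i\cap C_j$, and $v,u,x$ form a
triangle, a contradiction.

\item Suppose that \eqref{eq:sep} fails for some $i<j$ with $v\in V^{(i)}$ and
$u\in U^{(j)}$. For each $i<k\le j$, choose $x_k\in C_{k-1}\cap C_k$ outside
$W\cup(C_i\cap C_j)$. Consecutive terms of $v,x_{i+1},\ldots,x_j,u$ share a clique,
so $G$ has a path from $v$ to $u$ within these vertices. A shortest one is
chordless. It has at least three edges, as no $x_k$ is a common neighbor of $v$ and
$u$. Its interior avoids $W$, so together with $(v,u)$ it is a hole of $G'$. \qed
\end{itemize}

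\subsection{Theorem~\ref{thm:maxdisconnect}}
\begin{itemize}
\item (i)$\Rightarrow$(ii). Let $a,b\in S$ be distinct and non-adjacent. Since $V$
and $U$ are complete, $a$ and $b$ are joined by a path with interior in $V$ and by
a path with interior in $U$. Shortest paths of these two kinds together form a hole
of $G'$.

\item (ii)$\Rightarrow$(i). A hole of $G'$ is not a hole of $G$, so it contains
some $v\in V$ and $u\in U$, which divide it into two arcs. In each arc take a
shortest subpath from $V$ to $U$. Its interior is non-empty and avoids $W$, so the
deleted edge between its ends closes it into a chordless cycle of $G$. This cycle
must be a triangle, so the interior is a single vertex of $S$. The two vertices of
$S$ found in this way are interior to different arcs. They are therefore distinct
and non-adjacent, contrary to (ii).

\item (ii)$\Rightarrow$(iii). Choose cliques $A\supseteq W$ and $B\supseteq S$ of
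$J$. A clique $C$ meeting both $V$ and $U$ satisfies
$C\subseteq W\cup S\subseteq A\cup B$. The clique of $A\sim B$ nearest to $C$
contains $C\cap A$ and $C\cap B$, so it equals $C$ by maximality. Every clique
between $A$ and $C$ contains $C\cap W$, and so also meets both $V$ and $U$. The
cliques in question thus form an initial segment $(C_1,\ldots,C_K)$ of $A\sim B$.
For $k<K$ we have $C_k\setminus W\subseteq C_k\cap B\subseteq C_{k+1}$.

\item (iii)$\Rightarrow$(ii). A vertex of $S$ forms a triangle with a vertex of $V$
and a vertex of $U$, so it lies in some $C_k$. Being outside $W$, it also lies in
$C_{k+1},\ldots,C_K$. Hence $S\subseteq C_K$. \qed
\end{itemize}

\end{document}
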